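# Asynchronized Iterations Without Overtaking: Convergence Beyond the Chazan–Miranker Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elsner and Neumann compared the rates of asynchronized iterations with a nonnegative matrix under the condition that no update uses older data than its predecessor. We show that for matrices of arbitrary sign this condition, even when imposed on each block separately, affects convergence itself. We work in their model, in which each update is computed from a single earlier global approximation. We assume that every block is updated infinitely often and that old data eventually go out of use. If the iteration map on $m$ blocks has Euclidean Lipschitz constant less than $1/(40+5\log_2 m)$, then every iteration without overtaking converges, with no bound on the delays or on the number of processors. The Chazan–Miranker condition $\rho(|B|)<1$ is thus not necessary for such iterations: $\rho(|B|)$ can be of order $\sqrt m/\log m$. For point iterations with an irreducible matrix $B$ we show that the quantity which takes the place of $\rho(|B|)$ agrees, within a factor $O(\log m)$, with the optimally scaled Euclidean norm of $B$. The logarithm cannot be removed, even for symmetric matrices. When overtaking is allowed on $k$ processors, a Lipschitz constant of order $1/(\log m+\sqrt{k\log m})$ suffices, and the exponent of $k$ is best possible.

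## 1. INTRODUCTION

In [5] Elsner and Neumann, continuing their work with Vemmer [6] on the effect of the number of processors, asked whether an asynchronized iteration with a nonnegative matrix converges faster when it works with more recent data. They found that it need not. They also found that it is at least as fast if it never falls back on an older approximation than the one it used last. For nonnegative matrices such an order condition bears only on the rate of convergence. Our purpose is to show that for general matrices, and for nonlinear maps, it changes the class of problems for which convergence is guaranteed.

The model is the following. Partition the vectors of $R^n$ into $m$ blocks, $x=(x_1,\dots,x_m)$, and let $E_l$ be the coordinate projection onto the $l$th block. Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. Given a map $F:R^n\to R^n$, a starting vector $x^{(0)}$, and a *schedule* of integers $1\le j_i\le m$ and $1\le r_i\le i$, put

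$$x^{(i)}=(I-E_{j_i})x^{(i-1)}+E_{j_i}F\bigl(x^{(\sigma_i)}\bigr),\qquad \sigma_i=i-r_i,\quad i=1,2,\dots. \tag{1.1}$$

Thus a processor receives the global approximation from a host node at time $\sigma_i$ and returns one block at time $i$. For $F(x)=Bx+c$ this is the iteration (1.3) of [5].

A schedule is *admissible* if every block is updated infinitely often and $\sigma_i\to\infty$. It is *bounded*, with constants $T$ and $S$, if $r_i\le T$ for all $i$ and every block is updated in any $S$ consecutive steps. It *uses at most $k$ processors* if for each $t$ at most $k$ indices $i$ satisfy $\sigma_i\le t<i$. If $F$ has a unique fixed point $x^*$, the rate of convergence is

$$\mathscr R=\sup_{x^{(0)}}\ \limsup_{i\to\infty}\|x^{(i)}-x^*\|^{1/i}.$$

For $B\ge0$ with $\rho(B)<1$ and a bounded schedule, [5, Theorem 4] gives $\mathscr R\le\rho(B)^{1/(T+S-1)}$.

The order condition of [5] is $r_{i+1}\le r_i+1$, that is, $\sigma_i\le\sigma_{i+1}$. We need less. Call a schedule *orderly* if

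$$i'<i\ \text{ and }\ j_{i'}=j_i\quad\Longrightarrow\quad \sigma_{i'}\le\sigma_i. \tag{1.2}$$

This holds automatically when each block is served by one processor. On any other machine the host can enforce it, without making a processor wait, by discarding a result which rests on older data than the result it would replace.

The classical criterion is that of Chazan and Miranker [4]. They allow each component of the argument of $F(x)=Bx+c$ its own delay, and prove that all the resulting point iterations converge if and only if $\rho(|B|)<1$. The necessity was strengthened in [17]. The corresponding nonlinear theory rests on contraction in a weighted maximum norm [7], or on nested Cartesian products [2]. The results known to us that work with Euclidean hypotheses require something else in return. Some use a step size which decreases with the delays or restrict the delays [1, 2, 3, 15]. Wu, Liu, Magnússon, and Johansson [18] treat (1.1) without damping, but draw the blocks at random, independently of the delays.

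We ask what becomes of the Chazan–Miranker condition when the schedule is orderly and otherwise arbitrary. Here is an example of the answer. Let $H$ be a symmetric Hadamard matrix of order $m=2^{20}$, and let $B=H/(150\sqrt m)$, with blocks of size one. Then $\rho(|B|)>6$, and (1.1) diverges for some bounded schedule. Nevertheless it converges for *every* admissible orderly schedule.

In Section 2 we prove our main results. Put

$$\lambda=8+\log_2m .$$

Theorem 1 shows that all admissible orderly iterations converge when $F$ has Lipschitz constant below $1/(5\lambda)$. It also covers overtaking on $k$ processors. For point iterations, Theorem 2 identifies the number $\rho_o(B)$ that separates convergence from divergence when $B$ is irreducible. Theorem 3 shows that for every $B$,

$$\tfrac18\,\mu(B)\le\rho_o(B)\le5\lambda\,\mu(B),\qquad \mu(B):=\inf_D\|DBD^{-1}\|, \tag{1.3}$$

where $D$ runs over the positive diagonal matrices. In Section 3 we show that the logarithm and the dependence on $k$ are essentially sharp. We have not optimized the constants, and our estimates improve on $\rho(|B|)$ only for large $m$. The borderline case $\rho_o(B)=1$ is not decided.

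Our method is to measure the whole history of the iteration by a seminorm which counts oscillations of all sizes and ignores their timing. It is built from the truncated variation of Łochowski [11]. The stopping time construction in Lemma 3 is adapted from the theory of jump inequalities; see Pisier and Xu [16] and Mirek, Stein, and Zorin-Kranich [12]. The closest earlier estimate we know is the variational Rademacher–Menshov theorem of Lewko and Lewko [10], which corresponds to histories in which each component changes once. We need a bound that does not depend on how often the components change. For background on asynchronized iterations see [2] and [8].

## 2. MAIN RESULTS

Let $f$ be a sequence in a Euclidean space, indexed by a finite interval $J$ of integers. For $\delta\ge0$ put

$$v(f,\delta)=\max\sum_p\bigl(\|f(t_p)-f(t_{p-1})\|-\delta\bigr)_+,$$

where the maximum is over all $t_0<t_1<\cdots$ in $J$. For such an $f$, and for a sequence $x$ in $R^n$ with blocks $x_l$, define

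$$[f]=\Bigl(\int_0^\infty v(f,\delta)\,d\delta\Bigr)^{1/2},\qquad [x]_*=\Bigl(\sum_{l=1}^m[x_l]^2\Bigr)^{1/2}. \tag{2.1}$$

The first quantity behaves well under $F$. The second behaves well when the blocks are delayed separately. We begin with their elementary properties.

LEMMA 1.

(i) *We have $v(f+g,\delta+\varepsilon)\le v(f,\delta)+v(g,\varepsilon)$. Both $[\cdot]$ and $[\cdot]_*$ are seminorms which vanish on constant sequences.*

(ii) *If $\tau$ is a nondecreasing map of a finite interval into $J$, then $[f\circ\tau]\le[f]$. If $F$ has Lipschitz constant $\beta$, then $[F\circ f]\le\beta[f]$.*

(iii) *If the intervals $[s_p,t_p)$ are disjoint and have endpoints in $J$, then $\sum_p\|f(t_p)-f(s_p)\|^2\le2[f]^2$.*

(iv) *If $J$ is partitioned into intervals on which $f$ takes the constant values $c_1,c_2,\dots$, then*

$$v(f,\delta)\le\sum_p(2\|c_p\|-\delta)_+\qquad\text{and}\qquad[f]^2\le2\sum_p\|c_p\|^2 .$$

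*Proof.* The inequality in (i) holds term by term. Splitting $\delta$ as $\theta\delta+(1-\theta)\delta$ and integrating gives

$$[f+g]^2\le[f]^2/\theta+[g]^2/(1-\theta),\qquad0<\theta<1.$$

The infimum of the right side is $([f]+[g])^2$. Homogeneity follows from $v(\beta f,\delta)=\beta v(f,\delta/\beta)$ for $\beta>0$.

For (ii), note that $v(f\circ\tau,\delta)\le v(f,\delta)$ and $v(F\circ f,\delta)\le v(\beta f,\delta)$. For (iii), integrate the inequality $v(f,\delta)\ge\sum_p(\|f(t_p)-f(s_p)\|-\delta)_+$.

In (iv) we may assume that the points in the definition of $v$ lie in distinct intervals of the partition. Each $c_p$ then enters at most two terms, and

$$(\|c-c'\|-\delta)_+\le(\|c\|-\delta/2)_++(\|c'\|-\delta/2)_+.$$

This gives the first inequality, and integration gives the second. ∎

The next two lemmas show that the two seminorms differ by a factor $O(\sqrt\lambda)$, however long the sequence is.

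LEMMA 2. *For every finite sequence $x$ in $R^n$, $[x]\le0.6\sqrt\lambda\,[x]_*$.*

*Proof.* Fix $\delta>0$, and put $c=\delta/(2\sqrt m)$ and

$$h(u)=\frac1\delta\int_c^{c+\delta}(u-s)_+\,ds .$$

For $0\le\theta\le1$, restricting the integral to $[c,c+\theta\delta]$ gives $h(u)\ge\theta(u-c)-\theta^2\delta/2$. Let $0\ne z\in R^n$, and apply this with $u=\|z_l\|$ and $\theta=\theta_l=\|z_l\|/\|z\|$. Since $\sum\theta_l^2=1$ and $\sum\theta_l\le\sqrt m$, we obtain $\sum_lh(\|z_l\|)\ge\|z\|-\delta$. The left side is also nonnegative. Taking for $z$ the increments of $x$, we conclude that

$$v(x,\delta)\le\frac1\delta\int_c^{c+\delta}\sum_lv(x_l,s)\,ds .$$

A given $s$ lies in $[c,c+\delta]$ exactly when $2\sqrt m\,s/(1+2\sqrt m)\le\delta\le2\sqrt m\,s$. Integration over $\delta$ therefore yields

$$[x]^2\le\ln(1+2\sqrt m)\,[x]_*^2\le0.36\,\lambda\,[x]_*^2 .\qquad ∎$$

LEMMA 3. *For every finite sequence $x$ in $R^n$, $[x]_*\le8\sqrt\lambda\,[x]$.*

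*Proof.* Let the index interval begin at $0$. Choose $\varepsilon_0>0$ smaller than the norm of every nonzero difference $x(t)-x(t-1)$, and put $\varepsilon_p=2^p\varepsilon_0$. Define successively coarser approximations by $z_0=x$, $z_{p+1}(0)=x(0)$, and

$$z_{p+1}(t)=\begin{cases}z_{p+1}(t-1)&\text{if }\ \|z_p(t)-z_{p+1}(t-1)\|\le\varepsilon_{p+1},\\ z_p(t)&\text{otherwise.}\end{cases}$$

Then $d_p=z_p-z_{p+1}$ satisfies $\|d_p(t)\|\le2\varepsilon_p$ for all $t$, and $z_{p+1}$ jumps only when $z_p$ does. By induction, $z_p$ agrees with $x$ at $0$ and at each of its own jump times.

Let $N_p$ be the number of jumps of $z_p$. These jumps are increments of $x$ over consecutive intervals, each of norm greater than $\varepsilon_p$. Hence $v(x,\delta)\ge N_p(\varepsilon_p-\delta)$. Integrating over $[\varepsilon_p/2,\varepsilon_p]$ and summing, we get

$$\sum_pN_p\varepsilon_p^2\le8[x]^2. \tag{2.2}$$

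In particular $z_p$ is constant for large $p$, and $x=x(0)+\sum_pd_p$ is a finite sum. The sequence $d_p$ vanishes before the first jump of $z_p$ and is constant on each of the $N_p$ intervals that follow. Let $\mathcal C_p$ be the list of these $N_p$ values.

Put $Q=\lceil\log_2(2\sqrt m)\rceil$, so that $Q+2\le\lambda/2$. For $\delta>0$ define

$$\delta_p=\begin{cases}4\varepsilon_p&\text{if }\ 16\varepsilon_p\le\delta,\\ \delta/(2Q)&\text{if }\ \delta<16\varepsilon_p\le2^Q\delta,\\ 0&\text{if }\ 2^Q\delta<16\varepsilon_p.\end{cases}$$

Each of the first two cases contributes at most $\delta/2$ to $\sum_p\delta_p$. By Lemma 1(i) and (iv),

$$v(x_l,\delta)\le\sum_p\sum_{c\in\mathcal C_p}(2\|c_l\|-\delta_p)_+ .$$

Fix $p$ and $c\in\mathcal C_p$. The corresponding term vanishes in the first case, because $\|c\|\le2\varepsilon_p$. Its integral with respect to $\delta$ over the other two ranges is at most

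$$4Q\|c_l\|^2+32\cdot2^{-Q}\varepsilon_p\|c_l\| .$$

Since $\sum_l\|c_l\|^2\le4\varepsilon_p^2$ and $\sum_l\|c_l\|\le2\sqrt m\,\varepsilon_p$, the sum of these bounds over $l$ is at most $16(Q+2)\varepsilon_p^2\le8\lambda\varepsilon_p^2$. Now (2.2) gives $[x]_*^2\le64\lambda[x]^2$. ∎

We return to (1.1). Put

$$\sigma_i^*=\max\{\sigma_{i'}:\ i'\le i,\ j_{i'}=j_i\},$$

and call the update $i$ *overtaken* if $\sigma_i<\sigma_i^*$. Let $\kappa$ be the supremum over $t$ of the number of overtaken updates $i$ with $\sigma_i\le t<i$. Thus $\kappa=0$ for an orderly schedule, and $\kappa\le k$ for a schedule which uses at most $k$ processors.

Let $i_l(t)$ denote the last update of block $l$ at or before time $t$. For an admissible schedule we can choose $0=t_0<t_1<\cdots$ such that

$$t\ge t_{g+1}\quad\Longrightarrow\quad i_l(t)\text{ exists and }\sigma_{i_l(t)}\ge t_g\quad\text{for all }l. \tag{2.3}$$

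For a bounded schedule we can take $t_g=g(T+S-1)$.

THEOREM 1. *Suppose that $\|F(x)-F(y)\|\le\beta\|x-y\|$ for all $x,y\in R^n$. Let the schedule be admissible with $\kappa<\infty$, and suppose that*

$$q:=\beta\bigl(5\lambda+2\sqrt{\kappa\lambda}\bigr)<1. \tag{2.4}$$

*Then (1.1) converges to the unique fixed point of $F$ from every starting vector. If the schedule is bounded, then $\mathscr R\le q^{1/(T+S-1)}$. In particular, if $5\lambda\beta<1$, then (1.1) converges for every admissible orderly schedule.*

*Proof.* Write $x(t)=x^{(t)}$, and let $X_g(N)$ be the seminorm $[\cdot]_*$ of the restriction of $x$ to $[t_g,N]$. We claim that

$$X_{g+1}(N)\le qX_g(N),\qquad N\ge t_{g+1}. \tag{2.5}$$

Let $y(t)=F(x(t))$ on $[t_g,N]$. By Lemmas 1(ii) and 2,

$$[y]\le0.6\,\beta\sqrt\lambda\,X_g(N). \tag{2.6}$$

On $[t_{g+1},N]$ we have $x_l(t)=y_l(\sigma_i)$ with $i=i_l(t)$, and $t_g\le\sigma_i\le\sigma_i^*<i\le N$. On this interval split $x=u+w$, where

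$$u_l(t)=y_l(\sigma_i^*),\qquad w_l(t)=y_l(\sigma_i)-y_l(\sigma_i^*),\qquad i=i_l(t).$$

For each $l$ the time $\sigma^*_{i_l(t)}$ is nondecreasing in $t$. Hence Lemmas 1(ii) and 3 give

$$[u]_*\le[y]_*\le8\sqrt\lambda\,[y].$$

The sequence $w_l$ is constant between updates of block $l$, and it is zero unless $i_l(t)$ is overtaken. The intervals $[\sigma_i,\sigma_i^*)$ cover no point more than $\kappa$ times. Taking the nonempty ones in order of their left endpoints, we can distribute them among $\kappa$ families of disjoint intervals. By Lemma 1(iv) and (iii),

$$[w]_*^2\le2\sum_i\|y(\sigma_i^*)-y(\sigma_i)\|^2\le4\kappa[y]^2,$$

where the sum is over the updates that occur as some $i_l(t)$ with $t_{g+1}\le t\le N$. Thus $X_{g+1}(N)\le(8\sqrt\lambda+2\sqrt\kappa)[y]$, and (2.5) follows from (2.6).

Next, $x(t)$ differs from $x(\max(t,t_1))$ only for $t<t_1$. By Lemma 1, $X_0(N)\le X_1(N)+C$, where

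$$C^2=2\sum_{t<t_1}\|x(t)-x(t_1)\|^2$$

does not depend on $N$. Together with (2.5) this gives $X_0(N)\le C/(1-q)$, and then $X_g(N)\le Cq^g/(1-q)$. Applying Lemma 1(iii) to each block, we obtain

$$\|x(t)-x(t')\|\le\frac{\sqrt2\,C}{1-q}\,q^g,\qquad t,t'\ge t_g .$$

So the iterates converge to some $x^*$, and at the asserted rate if $t_g=g(T+S-1)$. Passing to the limit in (1.1) along the updates of each block gives $x^*=F(x^*)$. The fixed point is unique because $\beta<1$. ∎

REMARK. By a change of variables, the norm in Theorem 1 may be replaced by $\|Dx\|$ for any nonsingular block diagonal $D$. Discarding overtaken results amounts to replacing $\sigma_i$ by $\sigma_i^*$. This preserves admissibility and the constants $T$ and $S$, and it removes the number of processors from (2.4).

For the rest of the paper $F(x)=Bx+c$ and the blocks have size one, so that $n=m$. In proofs we may take $c=0$, since the difference of two runs with the same schedule solves the homogeneous iteration.

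A *signal* is a finitely supported map $x:\mathbb Z\to R^m$. We write $\|x\|_\infty$ and $\|x\|_1$ for the maximum and the sum of the moduli of its entries. The matrix $B$ acts on signals at each time separately. A *retiming* is an operator

$$(Rx)_l(t)=x_l(\tau_l(t)),$$

where each $\tau_l:\mathbb Z\to\mathbb Z$ is nondecreasing and unbounded above and below. Translations are retimings, and so are products of retimings. Since $\tau_l$ may jump over any part of the support, a retiming can keep one chosen entry of each component, or none, and replace the rest by zeros.

DEFINITION 1. A *chain of length $g$* is a product $L=R_gB\cdots R_1BR_0$, where the $R_s$ are retimings. Let $A_g$ be the supremum of $\|Lx\|_\infty/\|x\|_1$ over all such chains and all nonzero signals. The *orderly radius* of $B$ is

$$\rho_o(B)=\limsup_{g\to\infty}A_g^{1/g}.$$

The number $A_g$ lies between the largest entries of $|B^g|$ and $|B|^g$. Hence $\rho(B)\le\rho_o(B)\le\rho(|B|)$. Moreover, $\rho_o$ is positively homogeneous and invariant under diagonal similarity.

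THEOREM 2.

(i) *If $\rho_o(B)<1$, then (1.1) converges to the fixed point for every admissible orderly schedule and every starting vector. For a bounded orderly schedule, $\mathscr R\le\rho_o(B)^{1/(T+S-1)}$.*

(ii) *If $B$ is irreducible and $\rho_o(B)>1$, then the iterates are unbounded for some bounded orderly schedule and some starting vector.*

*Proof.* (i) Put $x(t)=x^{(t)}$ for $t\ge0$ and $x(t)=0$ for $t<0$. Let $\tau_l(t)=\sigma_{i_l(t)}$ if $i_l(t)$ exists, and $\tau_l(t)=\min(t,0)-1$ otherwise. By (1.2) these maps define a retiming $R$. We have $x=f+RBx$, where $f_l(t)=x_l^{(0)}$ for the times $t\ge0$ preceding the first update of $l$, and $f_l(t)=0$ otherwise.

As $\tau_l(t)<t$, it follows that $x=\sum_{h\ge0}(RB)^hf$, the sum being finite at each time. By (2.3) and induction, $(RB)^hf$ vanishes for $t\ge t_{h+1}$. Therefore

$$\max_l|x_l(t)|\le\|f\|_1\sum_{h\ge g}A_h,\qquad t\ge t_g,$$

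and both assertions follow.

(ii) Let $p_l$ be the signal equal to the $l$th unit vector at time $0$ and zero elsewhere. Every signal is a combination of translates of the $p_l$, and the $A_g$ are unbounded. So for some $l$ and $l'$ there are chains taking $p_l$ to arbitrarily large multiples of $p_{l'}$. By irreducibility, a fixed chain takes $p_{l'}$ to a nonzero multiple of $p_l$. Thus some chain multiplies $p_l$ by a number $\alpha$ with $|\alpha|>1$. Putting $y^0=R_0p_l$ and replacing $R_g$ by $R_0R_g$, we obtain signals with

$$y^s=R_sBy^{s-1},\quad s=1,\dots,g,\qquad y^g=\alpha y^0\ne0. \tag{2.7}$$

Choose $N$ so that they are all supported in $(-N,N)$. Restrict the maps $\tau_{s,l}$ which define $R_s$ to $[-N,N]$, and replace values outside this interval by the nearest endpoint. Then (2.7) still holds for the restricted arrays. Continue the $R_s$ periodically in $s$.

The schedule consists of rounds $s=0,1,2,\dots$, each divided into slots $t=-N,\dots,N$. In slot $t$ of a round $s\ge1$, update the components $1,\dots,m$ in turn. Component $l$ uses the global approximation from the end of slot $\tau_{s,l}(t)$ of round $s-1$. In round $0$, update each component at most once, in a slot of our choice, using $x^{(0)}$. This schedule is bounded and orderly.

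Let $Y^s$ be the array of approximations at the ends of the slots of round $s$. Then $Y^s=R_sBY^{s-1}$. Thus each period of $g$ rounds applies a fixed linear map, which has the eigenvalue $\alpha$.

In round $0$, postpone the update of $l$ from slot $t$ to slot $t+1$, or omit it if $t=N$. This changes only the entry $(l,t)$ of $Y^0$, and changes it by $((I-B)x^{(0)})_l$. No row of $I-B$ vanishes, because $B$ is irreducible and $B\ne(1)$. Hence the arrays $Y^0$ obtained from all choices of round $0$ and of $x^{(0)}$ span the space of arrays. One of them must have an unbounded orbit. ∎

For $B\ge0$ we have $\rho_o(B)=\rho(B)$, and the bound in (i) is that of [5, Theorem 4]. To estimate $\rho_o(B)$ from below in general we need two more lemmas. The first is a duality statement familiar from the theory of the structured singular value [14].

LEMMA 4. *There is a positive semidefinite matrix $W\ne0$ such that $(BWB^t)_{ll}\ge\mu(B)^2W_{ll}$ for all $l$.*

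*Proof.* Write $\mu=\mu(B)$. The diagonals of $BWB^t-\mu^2W$, for $W$ positive semidefinite of trace one, form a compact convex set. If this set misses the nonnegative orthant, separation gives a vector $d\ge0$ with

$$\sum_ld_l(Bz)_l^2<\mu^2\sum_ld_lz_l^2\qquad\text{for all }z\ne0 .$$

Taking unit coordinate vectors for $z$ shows that every $d_l$ is positive. Then $D=\operatorname{diag}(\sqrt{d_l})$ satisfies $\|DBD^{-1}\|<\mu$, a contradiction. ∎

For a finite list $\xi$ of vectors, let $\langle\xi\rangle$ be the signal which equals the $a$th vector at time $2a$ and is zero elsewhere. A list of numbers $(\eta_a)$ is *covered* by a list $(\zeta_b)$ if there are indices $b_1<b_2<\cdots$ and numbers $\theta_a\in[0,1]$ with $\eta_a=\theta_a\zeta_{b_a}$. A list of vectors is covered by another if this holds in each component, with indices and numbers that may depend on the component.

LEMMA 5. *If $\eta$ is covered by $\zeta$, then $\langle\eta\rangle$ is the image of $\langle\zeta\rangle$ under a convex combination of retimings.*

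*Proof.* In component $l$ put $\tau_l(2a-1)=2b_a-1$. Let $\tau_l(2a)$ equal $2b_a$ with probability $\theta_a$, and $2b_a-1$ otherwise. Extend $\tau_l$ monotonically by values outside the support of $\langle\zeta\rangle$. The expectation of this random retiming has the required property. ∎

THEOREM 3. *The inequalities (1.3) hold for every real $m\times m$ matrix $B$. In particular, if $B$ is irreducible and $\mu(B)>8$, then (1.1) diverges for some bounded orderly schedule and some starting vector.*

*Proof.* For a signal $x$, compute $[x]_*$ on any interval containing the support in its interior. By Lemma 1, retimings do not increase $[x]_*$, and $\|x\|_\infty\le\sqrt2\,[x]_*\le2\|x\|_1$. By Lemmas 2 and 3, $[Bx]_*\le5\lambda\|B\|\,[x]_*$. Hence $A_g\le2(5\lambda\|B\|)^g$, and the upper bound follows by diagonal scaling.

For the lower bound let $\mu=\mu(B)>0$. Take $W$ from Lemma 4 and put $w_l=\sqrt{W_{ll}}$. Let $\xi^0,\dots,\xi^g$ be independent lists of independent centered Gaussian vectors with covariance $W$, where $\xi^s$ has length $4^{g-s}N$. We claim that for some $N$ independent of $g$, with probability at least $3/4$,

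$$(\mu/2)\,\xi^s\ \text{ is covered by }\ B\xi^{s-1},\qquad s=1,\dots,g. \tag{2.8}$$

Fix $s$ and a component $l$ with $w_l>0$; the other components need no attention. The terms to be covered have the form $\mu w_lZ/2$, with $Z$ standard normal. The available terms are independent centered normal variables with standard deviation at least $\mu w_l$. Extend their list to an infinite one. Cover each term by the next available term with the same sign and at least the same modulus.

The waiting times in this procedure are independent and identically distributed. Given $Z$, a waiting time is geometric with success probability at least $G(|Z|/2)$, where $G$ is the upper tail of the standard normal distribution. By Jensen's inequality,

$$G(u)=\tfrac12e^{-u^2/2}\,\mathbb E\,e^{-u|Z|}\ge\tfrac12e^{-u^2/2-0.8u},\qquad u\ge0 .$$

Consequently

$$1/G(|Z|/2)\le2e^{Z^2/8+0.4|Z|}\le2e^{0.32}e^{Z^2/4}.$$

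The last expression has mean $2\sqrt2\,e^{0.32}<3.9$, and the middle one is square integrable. So the waiting times have mean less than $3.9$ and variance bounded by an absolute constant. By Chebyshev's inequality, the probability that $M$ terms require more than $4M$ available terms is at most $C/M$, with $C$ absolute. Summing over $s$ and $l$, we see that (2.8) fails with probability at most $2mC/N$. This proves the claim.

By Markov's inequality, $\|\langle\xi^0\rangle\|_1\le4^{g+1}N\sum_lw_l$ with probability at least $3/4$. Also $\|\langle\xi^g\rangle\|_\infty\ge\frac12\max_lw_l$ with probability greater than $1/2$. Fix an outcome for which these two inequalities and (2.8) all hold. By Lemma 5, a convex combination of chains of length $g$ takes $\langle\xi^0\rangle$ to $(\mu/2)^g\langle\xi^g\rangle$. Therefore

$$(\mu/2)^g\cdot\tfrac12\max_lw_l\le A_g\cdot4^{g+1}N\sum_lw_l .$$

Taking $g$th roots gives $\rho_o(B)\ge\mu/8$. ∎

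COROLLARY 1. *Let $H$ be a Hadamard matrix of order $m$, and let $B=\beta H/\sqrt m$ with $0<\beta<1/(5\lambda)$. Then $\rho(|B|)=\beta\sqrt m$, while (1.1) converges for every admissible orderly schedule.*

This is immediate from Theorem 1, as $\|B\|=\beta$. In the example of Section 1 we have $5\lambda=140$ and $\beta=1/150$.

## 3. SHARPNESS OF THE BOUNDS

In this section we show how far the hypotheses of Section 2 are needed. For symmetric $B\ge0$ we have $\rho_o(B)=\mu(B)$, so only the constant in the lower bound of (1.3) can be improved. The same is true of the upper bound. The example is the classical one for triangular truncation [9].

THEOREM 4. *Let $m=2p\ge4$ and $\beta>\pi/\ln p$. There is a symmetric $m\times m$ matrix $B$ with $\|B\|\le\beta$ for which (1.1) diverges for some bounded orderly schedule and some starting vector.*

*Proof.* Let $C$ be the $p\times p$ matrix with entries $1/(j-l+\frac12)$. It is a Toeplitz matrix with symbol $\pi\mathrm i\,e^{-\mathrm i\theta/2}$, $0<\theta<2\pi$, so $\|C\|\le\pi$. Let $\Delta$ be its lower triangular part, including the diagonal. Testing on the vector of all ones gives

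$$\|\Delta\|\ge\sum_{d=0}^{p-1}\frac{1-d/p}{d+\frac12}\ge\sum_{d=0}^{p-1}\frac1{d+\frac12}-1\ge\ln p .$$

The matrix

$$B_0=\begin{pmatrix}0&C^t\\ C&0\end{pmatrix}$$

is symmetric and irreducible, and $\|B_0\|\le\pi$.

Start with the signal equal to $(u,0)$ at time $0$ and zero elsewhere. Retime it so that component $l$ equals $u_l$ at the times $l,\dots,p$ and is zero otherwise. After $B_0$ is applied, component $p+j$ has the value $(\Delta u)_j$ at time $j$. Retime again so that this component has that value at the times $1,\dots,j$ and is zero otherwise. After a second application of $B_0$, component $l$ has the value $(\Delta^t\Delta u)_l$ at time $l$. Keep only these entries, and move them to time $0$.

A chain of length two thus takes $u$ to $\Delta^t\Delta u$, so that $\rho_o(B_0)\ge\|\Delta\|\ge\ln p$. Now apply Theorem 2(ii) to $B=\beta B_0/\pi$. ∎

REMARK. Without symmetry the logarithm is needed even when there are no delays. (For the related logarithm in the theory of SOR see Oswald [13].) Let $K$ be strictly lower triangular with entries $\gamma/(j-l)$, and let $B=K-K^t$. By Hilbert's inequality, $\|B\|\le\pi\gamma$. With $P=I-K-K^t$, a Gauss–Seidel sweep $x\mapsto x'$ satisfies

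$$P(x'-x)+(I-B)(x'+x)=0.$$

Taking the inner product with $x'+x$ shows that $x^tPx$ never increases. This form is negative at the vector of all ones once $2\gamma(\frac12+\dots+\frac1m)>1$, and then the iterates cannot tend to zero. Hence the largest Euclidean norm that guarantees convergence for all admissible orderly schedules is within a constant factor of the largest that guarantees it for the sequential Gauss–Seidel method.

We turn to overtaking. Part (i) of the next theorem is the argument of Chazan and Miranker [4] adapted to (1.1). Part (ii) concerns the number of processors.

THEOREM 5.

(i) *If $B$ is irreducible and $\rho(|B|)>1$, then (1.1) diverges for some bounded schedule and some starting vector.*

(ii) *Let $h\ge1$ be an integer, $k=(2h+1)2^h+1$, and $m=h+2^{h^2+1}$. There is an $m\times m$ matrix $B$ with $\|B\|\le4\sqrt{(\log_2k)/k}$ for which (1.1) diverges for some starting vector and some bounded schedule using at most $k$ processors.*

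*Proof.* (i) Let $|B|w=\rho w$ with $w>0$ and $\rho>1$. Choose $s_{jl}=\pm1$ with $s_{jl}b_{jl}=|b_{jl}|$. Use the rounds from the proof of Theorem 2(ii), now with $2m$ slots labeled $(j,\epsilon)$, where $\epsilon=\pm1$. In slot $(j,\epsilon)$ let component $l$ use slot $(l,\epsilon s_{jl})$ of the preceding round. Each round multiplies the array $Y_l(j,\epsilon)=\epsilon s_{jl}w_l$ by $\rho$. Round $0$ and the starting vector are chosen as before.

(ii) Put $\nu=2^h$, $M=\nu^h$, and $\beta=2/\sqrt\nu$. Since $k\le4h\nu$ and $h\le\log_2k$, we have $\beta\le4\sqrt{(\log_2k)/k}$. Let $H$ be the Sylvester–Hadamard matrix of order $M$. Each of its rows has at least $M/2$ entries equal to $1$.

The unknowns are scalars $a_1,\dots,a_h$ and vectors $u,w\in R^M$. Define $B$ by the assignments

$$a_1\leftarrow\frac\beta{\sqrt M}\sum_jw_j,\qquad a_s\leftarrow\beta a_{s-1}\ \ (2\le s\le h),\qquad u_l\leftarrow\frac\beta{\sqrt M}\,a_h,\qquad w\leftarrow\frac\beta{\sqrt M}\,Hu .$$

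Then $\|B\|=\beta$. We describe one cycle of a periodic schedule. It begins with $2\nu$ tasks for $a_1$ pending, of which $\nu$ will return $0$ and $\nu$ will return a number $\alpha>0$.

By a *pulse* of $a_s$ we mean a phase in which the host holds $a_s=0$, followed by a phase in which it holds $a_s=\beta^{s-1}\alpha$. Completing the two kinds of pending tasks alternately produces $\nu$ pulses of $a_1$. During each pulse of $a_s$ with $s<h$, start $\nu$ tasks for $a_{s+1}$ in each phase. Then, before the next pulse of $a_s$, complete them alternately. This gives $\nu$ pulses of $a_{s+1}$, each of which is treated in the same way. In all we obtain $M$ pulses of $a_h$.

During the $j$th pulse of $a_h$ make the following updates without delay. In the first phase update all of $u$, which makes $u=0$. In the second phase update those $u_l$ with $H_{jl}=1$, and then update $w_j$. This gives $w_j\ge\beta^{h+1}\alpha/2$.

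In the first phase of the first pulse, once $u=0$, also update all of $w$ and start $\nu$ new tasks for $a_1$. They will return $0$, and they are held for the next cycle. After the last pulse start $\nu$ further tasks for $a_1$. These will return

$$\alpha'\ge\tfrac12\beta^{h+2}\sqrt M\,\alpha=2\alpha .$$

The next cycle can now begin with $\alpha'$ in place of $\alpha$. At any time at most $3\nu$ tasks are pending for $a_1$, at most $2\nu$ for each other $a_s$, and at most one for $u$ and $w$ together. So $k$ processors suffice.

To set up the first cycle, take a starting vector with $w>0$ and all other components zero. Start $\nu$ tasks for $a_1$, update all of $w$, and start $\nu$ more tasks for $a_1$. The resulting schedule is eventually periodic and bounded, and the iterates are unbounded. ∎

In (ii) we have $\lambda=O(\log^2k)$. For these values of $m$, Theorem 1 guarantees convergence on $k$ processors whenever $\|B\|$ is below a constant multiple of $1/(\sqrt k\log k)$. The two bounds differ by a factor $O((\log k)^{3/2})$.

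We finally remark that it is essential that each update in (1.1) use a single global approximation. Write $B=B_+-B_-$ for the decomposition into positive and negative parts, and suppose that $\rho(|B|)>1$. Choose $\gamma>1$ with $\rho(\gamma^{-2}B_++\gamma^{-1}B_-)=1$, and let $z$ be a corresponding Perron vector. Then $x(t)=(-\gamma)^tz$ is an unbounded solution of

$$x(t)=B_+x(t-2)-B_-x(t-1).$$

Here all delays are constant, so nothing is overtaken, but each update mixes two approximations. Thus the Chazan–Miranker threshold returns if either the use of a single approximation or the order condition (1.2) is dropped.
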